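# Worst-Case Iteration Counts for ε-Active Phase I–Phase II Methods of Feasible Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Three of the five combined phase I–phase II algorithms of Polak, Trahan and Mayne use the gradients of only the cost and the ε-active constraints. We determine how far such methods can be improved by a better choice of tolerances and step sizes. We assume bounded, Lipschitz gradients, a cost bounded below on the feasible set, and a uniform constraint qualification. We count the iterations needed to bring the Pironneau–Polak optimality function within $\tau$ of zero, in the worst case over all dimensions and numbers of constraints. If ties in the direction-finding programs are broken by least norm, no choice of tolerances and step sizes does better than order $\tau^{-4/3}$. A new algorithm attains this order. The published Polak–Trahan variant can need order $\tau^{-3/2}$ iterations on linear programs with three variables and five constraints.

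## I. Introduction

When a problem has many constraints, it is attractive to differentiate only those within $\varepsilon$ of being active. This device goes back to Zoutendijk [2] and is also the basis of ε-steepest descent for minimax problems [3]. Polak, Trahan and Mayne [1] extended it to infeasible points by measuring activity from the most violated constraint. They gave three algorithms of this kind and two which use all the constraint gradients, and proved one convergence theorem for all five. That theorem does not show whether the ε-active methods pay for their economy with extra iterations, or whether a better rule for choosing $\varepsilon$ could avoid the expense.

We answer both questions under the assumptions of Section II, for bounds independent of the dimension and the number of constraints. For accuracy $\tau$ in the Pironneau–Polak optimality function, the counts from a feasible start are as follows.

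| Method | Iterations |
|---|---|
| Pironneau–Polak variant of [1], using all gradients | $O(\tau^{-1})$ |
| ε-active directions, best tolerances and step sizes | $\Theta(\tau^{-4/3})$ |
| Polak–Trahan variant of [1], as published | $\Theta(\tau^{-3/2})$ |

The middle line is our main result, and it also holds from infeasible starts. Its lower bound allows the tolerances and step sizes to be chosen with full knowledge of the problem. It covers all three ε-active directions of [1], with ties broken by least norm. The matching algorithm needs no problem constants. It also reduces the constraint violation to $O(i^{-3})$ in $i$ iterations, whereas the published Polak–Trahan variant can leave a violation of order $i^{-2}$.

Earlier rate results for feasible directions, such as those of Pironneau and Polak [4] and Polak and He [5], concern linear or sublinear convergence of particular algorithms under convexity-type assumptions. For nonconvex problems, Li and Milz [6] obtain a Fritz John residual $\eta$ in $O(\eta^{-2})$ iterations, using all constraint gradients. Li and Pan [7] prove an $\eta^{-4}$ lower bound for weakly convex minimization. Their oracle returns the exact subdifferential, which corresponds to $\varepsilon=0$, so their bound does not cover positive tolerances.

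Our lower bound uses the familiar method of revealing one coordinate per iteration [8]. Its blocks are related to the chains of Carmon, Jambulapati, Jin and Sidford [9] for maxima of convex functions, where cube-root exponents also occur. Those authors count queries to single functions. Here one iteration may use every constraint, and so the construction must also make large tolerances useless. Our algorithm borrows from Wolfe [10] the idea of retaining the support of the last minimum-norm solution.

## II. Optimality Functions

We consider the problem
$$\min\{f^0(z)\mid f^j(z)\le 0,\ j=1,\dots,m\},\qquad z\in\mathbb R^n, \tag{1}$$
with feasible set $F$ and starting point $z_0$. Unmarked norms are Euclidean. Let
$$\psi=\max_{j\ge1}f^j,\qquad \psi_0=\max\{0,\psi\},\qquad r^j=\psi_0-f^j,\qquad J_\varepsilon(z)=\{j\ge1\mid r^j(z)\le\varepsilon\}.$$
We use quantitative forms of the two assumptions of [1].

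**Assumption 1.** Each $\nabla f^j$, $j\ge0$, is $L$-Lipschitz and has norm at most $G$. Also $\psi_0(z_0)\le\Delta$, and $f^0\ge f^0(z_0)-\Delta$ on $F$. □

**Assumption 2.** There is a $\sigma>0$ such that, for every $z$, each convex combination of the vectors $\nabla f^j(z)$, $j\in J_\sigma(z)$, has norm at least $\sigma$. □

We may suppose that $L\ge2$ and $\sigma\le\min\{1,G\}$. The letters $c,C$ denote positive constants depending only on $L,G,\sigma,\Delta$ and the parameters of the algorithm. They never depend on $n$ or $m$.

Fix $\gamma\ge1$, and let $\mu=(\mu^0,\dots,\mu^m)$ range over the unit simplex. Define
$$e(z)=\min_\mu\Big\{\gamma\mu^0\psi_0(z)+\sum_{j\ge1}\mu^jr^j(z)+\tfrac12\Big\|\sum_{j\ge0}\mu^j\nabla f^j(z)\Big\|^2\Big\}, \tag{2}$$
$$a_\varepsilon(z)=\min_\mu\Big\{\gamma\mu^0\psi_0(z)+\tfrac12\Big\|\sum_{j\ge0}\mu^j\nabla f^j(z)\Big\|^2\ \Big|\ \operatorname{supp}\mu\subset\{0\}\cup J_\varepsilon(z)\Big\}. \tag{3}$$
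These are the negatives of the modified Pironneau–Polak and Polak–Trahan functions $\tilde\theta^3$ and $\tilde\theta^4_\varepsilon$ of [1]. In both cases the search direction is $h=-\sum\mu^j\nabla f^j(z)$ for a minimizing $\mu$. Clearly
$$e(z)\le a_\varepsilon(z)+\varepsilon. \tag{4}$$
By duality, the two directions are the unique minimizers in
$$-e(z)=\min_h\ \tfrac12\|h\|^2+\max\{\langle\nabla f^0,h\rangle-\gamma\psi_0;\ \langle\nabla f^j,h\rangle-r^j,\ j\ge1\}, \tag{5}$$
$$-a_\varepsilon(z)=\min_h\ \tfrac12\|h\|^2+\max\{\langle\nabla f^0,h\rangle-\gamma\psi_0;\ \langle\nabla f^j,h\rangle,\ j\in J_\varepsilon(z)\}. \tag{6}$$
At the minimizer, each index with $\mu^j>0$ attains the inner maximum.

The other two ε-active methods of [1] solve the linear programs
$$\min_{\|h\|_\infty\le1}\max\{\langle\nabla f^0,h\rangle-\gamma\psi_0;\ \langle\nabla f^j,h\rangle,\ j\in J_\varepsilon(z)\}, \tag{7}$$
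$$\min_{\|h\|_\infty\le1,\ h^0\le-\varepsilon}\{\langle\nabla f^0,h\rangle+\psi_0\cdot(\gamma h^0-1)\mid\langle\nabla f^j,h\rangle\le h^0,\ j\in J_\varepsilon(z)\}, \tag{8}$$
where $h^0$ is an additional scalar. An **ε-active direction** at $z$ is the minimizer in (6), or the optimal $h$ of least norm in (7) or in (8), when one exists.

We call $z$ **$\tau$-stationary** if $e(z)\le\tau$. To interpret this, let $\nu$ be the weight that $\mu$ places on constraints outside $J_\sigma(z)$. Assumption 2 gives
$$\Big\|\sum\mu^j\nabla f^j(z)\Big\|\ge\sigma-2G(\mu^0+\nu). \tag{9}$$
If $e(z)\le\tau$, a minimizer in (2) has $\nu\le\tau/\sigma$, and hence $\mu^0\ge\sigma/(4G)$ for small $\tau$. The Kuhn–Tucker conditions then hold with gradient residual $O(\sqrt\tau)$, and with violation and complementarity error $O(\tau)$. The zeros of $e$ are exactly the feasible stationary points.

The following lemma, like the later ones, is proved in Appendix A.

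**Lemma 1.** Let $a=a_\varepsilon(z)$ and let $h$ solve (6), so that $\|h\|\le G$ and $\|h\|^2\le2a$.

(i) For $0\le s\le1/L$, we have $f^j(z+sh)\le f^j(z)-sa$ for all $j\in J_\varepsilon(z)$. If $z\in F$, this also holds for $j=0$.

(ii) If $\varepsilon\le\sigma$, then $\|h\|\ge\sigma/2$ or $\gamma\psi_0(z)\le4Ga/\sigma$. □

## III. An Algorithm Model

The model below includes every rule for choosing tolerances and nonnegative step sizes. It also permits the reuse of old directions, and requires neither descent nor feasibility.

**Algorithm Model**

*Data:* $z_0\in\mathbb R^n$.

*Step 0:* Set $i=0$.

*Step 1:* Choose finitely many ε-active directions at points among $z_0,\dots,z_i$, each with its own $\varepsilon\ge0$ and $\gamma\ge1$.

*Step 2:* Obtain $z_{i+1}$ by adding a nonnegative linear combination of these directions to $z_i$. Set $i=i+1$ and go to Step 1. □

**Theorem 1.** Let $0<\tau\le1/640$. There is a problem (1), with a feasible and an infeasible starting point, which satisfies Assumptions 1 and 2 with $L=2$, $G=3$, $\sigma=1$, $\Delta=10$ and has the following property. From either starting point, every sequence allowed by the Algorithm Model satisfies
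$$e(z_i)>\tau\qquad\text{for all } i<(270\tau)^{-4/3}.$$

We first construct the problem. Put
$$N=\lfloor(80\tau)^{-1/3}\rfloor\ge2,\qquad T=N^3,\qquad\rho=N^{-3}.$$
Let $z=(x,y)$, where $y$ is a scalar and $x$ consists of $T$ blocks of $N$ coordinates $x^{t,k}$, ordered lexicographically. Introduce the scaled coordinates
$$p^{t,k}=\sqrt{N/\rho}\;x^{t,k}\quad(k<N),\qquad v^t=p^{t,N}=x^{t,N}/\sqrt\rho,$$
and the affine functions
$$\ell^{t,1}=7-p^{t,1},\qquad\ell^{t,k}=N(p^{t,k-1}-p^{t,k})-1\quad(2\le k\le N).$$
Let $Q(v)$ equal $0$ for $v\le0$, $v^2/2$ for $0\le v\le1$, and $v-\frac12$ for $v\ge1$. For $1\le t\le T$, define
$$\begin{aligned}\phi^{t,k}(x)&=-8t+\ell^{t,k}-Q(v^t)-\sum_{u>t}Q(v^u)\qquad(1\le k\le N),\\ \phi^{t,0}(x)&=-8t-Q(v^t-1)-\sum_{u>t}Q(v^u).\end{aligned}$$
Add the constant function $\phi^{T+1,0}=-8(T+1)$. The problem is
$$\min\{y\mid\rho\,\phi^{t,k}(x)-y\le0\ \text{ for all }(t,k)\}. \tag{10}$$

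The constraints $(t,k)$ with $k\ge1$ pass motion along block $t$, one coordinate at a time. While block $t$ is being traversed, any tolerance large enough to look further ahead also admits the constraint $(t,0)$, which stops all motion in $x$.

Let $X_i$ be the set of $x$ satisfying two conditions:

- all coordinates after the first $i$ vanish;
- whenever block $u$ is nonzero, $v^t>1$ for all $t<u$.

If $x\in X_i$ and $i<N^4$, then $v^T=0$. We may therefore define $t(x)$ as the least $t$ with $v^t\le1$. All blocks after $t(x)$ vanish.

**Lemma 2.** Let $x\in X_i$, $i<N^4$, and let $h$ be an ε-active direction at $(x,y)$. The components of $h$ corresponding to $v^1,\dots,v^T$ are nonnegative. The $x$-part of $h$ vanishes on all blocks after $t(x)$ and on all coordinates after the first $i+1$. □

**Lemma 3.** If $x\in X_i$ and $i<N^4$, then $e(x,y)>\rho/80$ for every $y$. □

*Proof of Theorem 1:* The gradient of $\rho\ell^{t,k}$ has norm at most $\sqrt2$. The $Q$-terms of any constraint together have a 1-Lipschitz gradient of norm at most $\sqrt{T\rho}=1$. Every constraint has $y$-derivative $-1$. Hence $L=2$, $G=3$ and $\sigma=1$ are admissible.

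On $F$ we have $y\ge-8(T+1)\rho\ge-9$. The point $(0,0)$ is feasible, and $\psi(0,-1)=1-\rho>0$. These are the two starting points, and $\Delta=10$ serves for both.

We claim that $x_i\in X_i$ for $i<N^4$. This is true for $i=0$. Suppose it is true up to $i$. By Lemma 2, no $v^t$ decreases along $x_0,\dots,x_{i+1}$, so $t(x_l)\le t(x_i)$ for $l\le i$. Lemma 2 now shows that $x_{i+1}$ vanishes after coordinate $i+1$ and after block $t(x_i)$. It still has $v^t>1$ for $t<t(x_i)$, so $x_{i+1}\in X_{i+1}$.

Lemma 3 gives $e(z_i)>\rho/80\ge\tau$ for $i<N^4$. Finally, $N\ge\frac23(80\tau)^{-1/3}=(270\tau)^{-1/3}$. □

## IV. The Algorithms

The algorithms in this section use the step size test of [1]. Given a direction $h$, a number $\kappa>0$ and $\alpha\in(0,1)$, a step $s$ passes if
$$\begin{aligned}&f^0(z+sh)-f^0(z)\le-\alpha\kappa s\ \text{ and }\ \psi(z+sh)\le0,&&\text{when }z\in F,\\&\psi(z+sh)-\psi(z)\le-\alpha\kappa s,&&\text{when }z\notin F.\end{aligned} \tag{11}$$
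In particular, $\psi_0$ never increases.

The new algorithm works at an accuracy level $\lambda$. Within the interval $[\lambda/4,\lambda/2]$, it chooses $\varepsilon$ just large enough to keep the constraints that determined the previous direction.

**Algorithm**

*Data:* $\alpha,\beta\in(0,1)$, $\gamma\ge1$, $\lambda_0>0$, $z_0\in\mathbb R^n$.

*Step 0:* Set $i=0$, $\lambda=\lambda_0$, $K=\emptyset$.

*Step 1:* Set $\varepsilon=\max\{\lambda/4;\ r^j(z_i),\ j\in K\}$. If $\varepsilon>\lambda/2$, *reset* $\varepsilon$ to $\lambda/4$.

*Step 2:* Solve (3) at $z_i$ to obtain $a_i=a_\varepsilon(z_i)$, a minimizer $\mu_i$, and the direction $h_i$.

*Step 3:* If $a_i>\lambda/2$, go to Step 4. Otherwise, stop if (3) with $\varepsilon=0$ has value zero; if it does not, set $\lambda=\lambda/2$, $K=\emptyset$ and go to Step 1.

*Step 4:* Let $s_i$ be the largest of $1,\beta,\beta^2,\dots$ which passes (11) with $\kappa=a_i$.

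*Step 5:* Set $z_{i+1}=z_i+s_ih_i$, $K=\{j\ge1\mid\mu_i^j>0\}$, $i=i+1$, and go to Step 1. □

Step 4 terminates, by Lemma 1(i) and because $r^j(z_i)>0$ outside $J_\varepsilon(z_i)$. The loop through Steps 1–3 is finite because $J_\varepsilon(z_i)=J_0(z_i)$ for small $\varepsilon$.

An iteration is an execution of Step 5. We measure its progress by $d_i=s_ia_i$. The main estimate says that iterations with little progress cannot follow one another for long.

**Lemma 4.** Let $c_0=\beta/(32L)$ and $R=\lceil32/\beta\rceil$. Let $I$ be a set of consecutive iterations at one level $\lambda$, with no reset between them. If $\sum_{i\in I}d_i\le c_0\lambda$, then
$$|I|^3\le\frac{11R^2G^2}{L^2\lambda}.\qquad\square$$

**Lemma 5.** If the first $k$ iterations at level $\lambda$ have $\sum d_i\le D$, then $k\le C(1+D/\lambda)\lambda^{-1/3}$. □

**Theorem 2.** Under Assumptions 1 and 2, the Algorithm has the following properties.

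(i) For $0<\tau\le\lambda_0$, it reaches a $\tau$-stationary point within $C\tau^{-4/3}$ iterations.

(ii) $\psi_0(z_i)\le Ci^{-3}$ for all $i\ge1$.

(iii) If it constructs an infinite sequence, every accumulation point is feasible and stationary.

*Proof:* We first show that
$$\sum_id_i\le C. \tag{12}$$
By (11), the iterations which end outside $F$ have $\sum d_i\le\Delta/\alpha$. We claim that each of them satisfies $\langle\nabla f^0(z_i),h_i\rangle\le4Ga_i/\sigma$. If $a_i>\sigma$, this follows from $\|h_i\|^2\le2a_i$. Otherwise $\varepsilon\le\lambda/2<a_i\le\sigma$, and Lemma 1(ii) applies. In its first case, $G\|h_i\|\le2G\|h_i\|^2/\sigma\le4Ga_i/\sigma$. In its second case, we use $\langle\nabla f^0(z_i),h_i\rangle\le\gamma\psi_0(z_i)$, which follows from (6).

Each such iteration therefore raises the cost by at most $(4G/\sigma+L)d_i$. An iteration which enters $F$ raises it by at most $G^2$, and has $d_i\le a_i\le G^2/2$. Thus the first feasible iterate, if there is one, has cost at most $\inf_Ff^0+C$. Every later iteration lowers the cost by at least $\alpha d_i$. This proves (12).

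(i) By (12) and Lemma 5, level $\lambda$ has at most $C\lambda^{-4/3}$ iterations. When it ends, (4) gives $e(z_i)\le\lambda$. Sum over the levels down to the first one with $\lambda\le\tau$. If the Algorithm stops earlier, it does so at a zero of $e$.

(ii) When a level $\lambda<\sigma^2/4$ ends, the last direction computed has $\|h\|^2\le\lambda$. Lemma 1(ii) then gives $\psi_0\le2G\lambda/\sigma$. Since also $\psi_0\le\Delta$, we have $\psi_0\le C\lambda$ throughout every level $\lambda$.

Suppose that $z_i\notin F$ is produced at level $\lambda$. By (11), the iterations performed so far at any level $\lambda'\ge\lambda$ have $\sum d_l\le C\lambda'$. By Lemma 5, there are at most $C(\lambda')^{-1/3}$ of them. Hence $i\le C\lambda^{-1/3}$, and $\psi_0(z_i)\le C\lambda\le Ci^{-3}$.

(iii) Every level is finite, so $\lambda\to0$. Suppose that an accumulation point $\hat z$ has $e(\hat z)>0$. By (4) and the continuity of $e$, there is a ball $B$ about $\hat z$ on which $a_\varepsilon\ge e(\hat z)/2$ for all small $\varepsilon$. Sufficiently small levels cannot end in $B$. The sequence therefore travels infinitely often from the concentric ball of half the radius to the outside of $B$.

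For large $i$ with $z_i\in B$, we have $d_i\ge e(\hat z)\|z_{i+1}-z_i\|/(2G)$. Each passage thus contributes a fixed amount to $\sum d_i$, contradicting (12). □

The Algorithm is an instance of the Algorithm Model, so the exponent $4/3$ in Theorems 1 and 2 is exact.

We now compare it with the algorithms published in [1]. The variant $\pi=3$ uses the direction (5) and $\kappa=e(z)$. The variant $\pi=4$ has parameters $\varepsilon_0>0$ and $\delta\in(0,1]$. It takes the largest $\varepsilon\in\{\varepsilon_0,\varepsilon_0/2,\dots\}$ with $a_\varepsilon(z)\ge\delta\varepsilon$, the direction (6), and $\kappa=\delta\varepsilon$. Both take as step size the largest integer power of $\beta$ which passes (11) and is at most $\max\{1,M/\|h\|_\infty\}$, where $M>0$. Both stop only at stationary points.

**Theorem 3.** Fix any parameters for the algorithms of [1], and let $\tau$ be sufficiently small.

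(i) Suppose that Assumptions 1 and 2 hold. Suppose also that the first feasible iterate, if any, has cost at most $\inf_Ff^0+\Delta$, as is automatic when $z_0\in F$. Then a $\tau$-stationary point is reached within $C\tau^{-1}$ iterations for $\pi=3$, and within $C\tau^{-3/2}$ iterations for $\pi=4$.

(ii) There is a linear program with $n=3$, $m=5$ and a feasible start on which $\pi=4$ needs at least $c\tau^{-3/2}$ iterations.

(iii) For every sufficiently large $i$, there is such a linear program, with an infeasible start, on which $\pi=4$ gives $\psi(z_i)\ge ci^{-2}$.

The programs in (ii) and (iii) satisfy Assumptions 1 and 2 with $L=G=\Delta=2$ and $\sigma=1$. □

Part (i) is a routine descent estimate, proved in Appendix A. The linear programs are given in Appendix B.

## V. Conclusions

Under Assumptions 1 and 2, the worst-case count of the Polak–Trahan variant can be lowered from order $\tau^{-3/2}$ to order $\tau^{-4/3}$ without changing its direction-finding program. No further improvement is possible within the Algorithm Model. The order $\tau^{-1}$ requires a different subproblem, such as (5), in which the slacks enter numerically.

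These results count iterations, not individual gradient evaluations. They concern the measure $e$, which asks for a complementarity error of order $\tau$ together with a gradient residual of order $\sqrt\tau$. The problems of Theorem 1 grow in size as $\tau\to0$, and we have not determined the best exponent for fixed $n$ or fixed $m$.

## Appendix A

**Proof of Lemma 1.** (i) By (6), $\langle\nabla f^j(z),h\rangle\le-a-\frac12\|h\|^2$ for the indices in question. The Taylor remainder is at most $\frac12Ls^2\|h\|^2\le\frac12s\|h\|^2$.

(ii) If $\|h\|<\sigma/2$, then (9) with $\nu=0$ gives $\mu^0\ge\sigma/(4G)$. Now use $a\ge\gamma\mu^0\psi_0(z)$. □

**Proof of Lemma 2.** Write $J=J_\varepsilon(x,y)$ and $t=t(x)$. We use the following observation. Let $h'$ be obtained by setting some $x$-components of $h$ to zero. If this does not increase $\max_{j\in J}\langle\nabla f^j,h\rangle$, then $h'=h$. Indeed, the cost term is unchanged, so $h'$ is admissible and at least as good as $h$ in (6), (7) or (8). It has smaller norm unless it equals $h$.

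Every constraint is nonincreasing in every $v^u$. By the observation, $h$ has no negative component along any $v^u$.

The function $\phi^{t,0}$ has value $-8t$ and gradient zero at $x$. Suppose that $(t,0)\in J$. Then $\max_{j\in J}\langle\nabla f^j,h\rangle\ge-h^y$, with equality when the whole $x$-part of $h$ is set to zero. Hence that part is zero, and the lemma holds.

Suppose now that $(t,0)\notin J$. Then every member of $J$ has $\phi$-value greater than $-8t$. For $u>t$ we have $\phi^{u,k}(x)\le-8u+7<-8t$, so these constraints are not in $J$. The other constraints depend on the blocks $u>t$ only through $Q(v^u)$, and $Q'(0)=0$. By the observation, $h$ vanishes on those blocks.

The blocks before $t$ lie among the first $i$ coordinates, since their last entries are nonzero. It remains to consider a coordinate $(t,k)$ which comes after the first $i+1$. Then $k\ge2$ and $p^{t,k-1}=\dots=p^{t,N}=0$. Only the constraints $(t,k)$ and, if $k<N$, $(t,k+1)$ have a nonzero derivative in this coordinate. Both have $\phi$-value $-8t-1$, so neither is in $J$. Hence this component of $h$ also vanishes. □

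**Proof of Lemma 3.** Let $t=t(x)$, and let $\bar\phi$ be the largest of all the values $\phi^{u,k}(x)$. Let $w$ be the displacement of $x$ which increases $p^{t,k}$ by $1+(k-1)/N$ for $1\le k\le N$ and, if $t>1$, increases $v^{t-1}$ by $1$. Then $\|w\|^2\le(4+4+1)\rho=9\rho$.

Along $w$, each $\ell^{t,k}$ has derivative $-1$, and every $\phi^{u,k}$ has derivative at most $0$. We claim that every pair $(u,k)$ satisfies
$$\langle\nabla\phi^{u,k}(x),w\rangle\le-1\qquad\text{or}\qquad\phi^{u,k}(x)\le\bar\phi-1. \tag{A1}$$
When $t>1$ we have $Q'(v^{t-1})=1$. The first alternative therefore holds if $u\le t$ and $k\ge1$, and if $u<t-1$ and $k=0$. It also holds for $(t-1,0)$ if $v^{t-1}\ge2$. The second alternative holds for $u>t$, because then $\phi^{u,k}\le-8t-1=\phi^{t,0}-1$.

The remaining pairs have the form $(u,0)$ with $u\le t$ and $v^u\le2$. For these,
$$\ell^{u,1}+\frac1N\sum_{k=2}^N\ell^{u,k}=7-v^u-\frac{N-1}{N}\ge4.$$
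The weights on the left total less than $2$, so some $\ell^{u,k}\ge2$. Since $Q(v)-Q(v-1)\le1$, it follows that $\phi^{u,k}-\phi^{u,0}\ge1$. This proves (A1).

The constraint $j=(u,k)$ has $r^j\ge\rho(\bar\phi-\phi^{u,k})$, whatever the value of $y$. Insert $h=(w/20,-\rho/40)$ in (5). By (A1), every term of the inner maximum is at most $-\rho/40$. Also $\frac12\|h\|^2\le(9\rho+\rho^2/4)/800<\rho/80$. Hence $e(x,y)>\rho/80$. □

**Proof of Lemma 4.** We show that short steps force the direction to turn, and that the total turning is limited by the decrease of $a_i$.

Since $a_i>\lambda/2$, we have $\sum_Is_i\le2c_0=\beta/(16L)$. The Cauchy–Schwarz inequality then gives
$$\sum_Is_i\|h_i\|\le\Big(\sum_Is_i\Big)^{1/2}\Big(2\sum_Id_i\Big)^{1/2}\le2c_0\sqrt\lambda. \tag{A2}$$

*(a) The total turning.* Let $i,i+1\in I$. There is no reset, so $\mu_i$ is admissible in the program (3) solved at $z_{i+1}$. Put $\tilde h=-\sum_j\mu_i^j\nabla f^j(z_{i+1})$, so that $\|\tilde h-h_i\|\le Ls_i\|h_i\|$. Expanding the quadratic objective of (3) about its minimizer $\mu_{i+1}$ gives
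$$a_{i+1}+\tfrac12\|h_{i+1}-\tilde h\|^2\le\gamma\mu_i^0\psi_0(z_{i+1})+\tfrac12\|\tilde h\|^2\le(1+Ls_i)^2a_i.$$
Moreover, $\frac14\|h_{i+1}-h_i\|^2\le\frac12\|h_{i+1}-\tilde h\|^2+L^2s_i^2a_i$. Therefore
$$a_{i+1}+\tfrac14\|h_{i+1}-h_i\|^2\le\exp(2Ls_i)\,a_i.$$
Define $q_i=a_i\exp(-2L\sum_{l\in I,\,l<i}s_l)$. The exponential factor lies in $[\frac12,1]$, so $q_i\ge\lambda/4$ and $q_i-q_{i+1}\ge\frac18\|h_{i+1}-h_i\|^2$. It follows that
$$q_l\le a_i\quad\text{and}\quad a_l\le2a_i\qquad\text{for } i\le l\text{ in }I, \tag{A3}$$
$$\sum_{i,\,i+1\in I}\frac{\|h_{i+1}-h_i\|^2}{q_i^2}\le8\sum_{i,\,i+1\in I}\Big(\frac1{q_{i+1}}-\frac1{q_i}\Big)\le\frac{32}\lambda. \tag{A4}$$

*(b) The blocking constraint.* Fix $i\in I$. The step $s'=s_i/\beta\le1/L$ was rejected in Step 4. By Lemma 1(i), in either phase, some $j\notin J_\varepsilon(z_i)$ has
$$f^j(z_i+s'h_i)>\psi_0(z_i)-s'a_i.$$
Write $g=\nabla f^j(z_i)$ and $r=r^j(z_i)>\lambda/4$. The Taylor remainder at $s'$ is at most $L(s')^2a_i\le s'a_i$. Hence
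$$s_i\langle g,h_i\rangle\ge\beta r-2d_i\ge\beta r/2\ge\beta\lambda/8. \tag{A5}$$
In particular, $s_i\|h_i\|\ge\beta\lambda/(8G)$. Since $a_i/\|h_i\|\ge\sqrt{a_i/2}\ge\sqrt\lambda/2$, we obtain
$$d_i^{-2}\le E,\qquad\text{where }E=(16G/\beta)^2\lambda^{-3}. \tag{A6}$$

For $l\in I$ with $l\ge i$, we have $f^j(z_{l+1})\le\psi_0(z_{l+1})\le\psi_0(z_i)$. By (A2), the error in linearizing $f^j$ at $z_i$ is at most $2Lc_0^2\lambda\le r$ at this point. With (A5), this gives
$$\langle g,z_{l+1}-z_i\rangle\le2r\le(4/\beta)\,s_i\langle g,h_i\rangle. \tag{A7}$$

*(c) The count.* Let $S=\sum_Id_i^{-2}$. By (A6), the indices with $i+R\notin I$ contribute at most $RE$ to $S$. We divide the other indices into two classes.

In the first class, $\sum_{l=i+1}^{i+R}s_l\ge8s_i/\beta$. By (A7) with $l=i+R$, some $l\in\{i+1,\dots,i+R\}$ has $\langle g,h_l\rangle\le\frac12\langle g,h_i\rangle$. By (A5), $\|h_l-h_i\|\ge\beta\lambda/(16Gs_i)$. The Cauchy–Schwarz inequality and (A3) now give
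$$d_i^{-2}\le\Big(\frac{16G}{\beta\lambda}\Big)^2R\sum_{u=i}^{i+R-1}\frac{\|h_{u+1}-h_u\|^2}{q_u^2}.$$
Each $u$ occurs for at most $R$ values of $i$. By (A4), the first class contributes at most $32R^2E$.

In the second class, $\sum_{l=i+1}^{i+R}s_l<8s_i/\beta$. Then (A3) gives $\sum_{l=i+1}^{i+R}d_l\le16d_i/\beta\le Rd_i/2$. By Jensen's inequality,
$$d_i^{-2}\le\frac1{4R}\sum_{l=i+1}^{i+R}d_l^{-2}.$$
The second class therefore contributes at most $S/4$.

Altogether, $S\le\frac43(32R^2+R)E\le44R^2E$. Hölder's inequality yields
$$|I|^3\le\Big(\sum_Id_i\Big)^2S\le44R^2c_0^2\lambda^2E=\frac{11R^2G^2}{L^2\lambda}.\qquad\square$$

**Proof of Lemma 5.** If $j\ge1$ and $\mu_i^j>0$, then (6) gives
$$\langle\nabla f^j(z_i),h_i\rangle=-a_i-\tfrac12\|h_i\|^2\ge-2a_i.$$
Since $s_i\le1$ and $\psi_0$ does not increase, iteration $i$ raises $r^j$ by at most $(2+L)d_i\le2Ld_i$. The tolerance proposed in Step 1 therefore rises by at most $2Ld_i$. It equals $\lambda/4$ at the start of the level and after each reset, so there are at most $8LD/\lambda$ resets.

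Divide the $k$ iterations into consecutive groups. End a group just before a reset, or as soon as its sum of $d_i$ exceeds $c_0\lambda$. There are at most $1+8LD/\lambda+D/(c_0\lambda)$ groups. Lemma 4 applies to each group with its last iteration removed, so each has at most $C\lambda^{-1/3}$ members. □

**Proof of Theorem 3(i).** Consider an iterate $z$ with $e(z)>\tau$.

Let $\pi=3$ and $s\le1/L$. By (5), $f^j(z+sh)\le\psi_0(z)-se(z)$ for all $j\ge1$. If $z\in F$, also $f^0(z+sh)\le f^0(z)-se(z)$. The accepted step is therefore at least $\beta/L$. Each iteration lowers $\psi$ or $f^0$, according to the phase, by at least $\alpha\beta\tau/L$. This gives the first bound.

Let $\pi=4$. By (4), every trial tolerance at most $\tau/2$ is acceptable. The accepted tolerance thus has $\varepsilon\ge\tau/4$ and $a=a_\varepsilon(z)\ge\delta\tau/4$. Put
$$\hat s=\min\{1/L,\ \varepsilon/(2G\|h\|)\}.$$
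Every $s\le\hat s$ passes (11). Indeed, Lemma 1(i) covers the cost and the ε-active constraints, and the other constraints remain below $\psi_0(z)-\varepsilon/2\le\psi_0(z)-s\varepsilon$. The accepted step $s$ is therefore at least $\beta\hat s$.

Suppose that $z\in F$. If $s>1/L$, the cost falls by at least $\alpha\delta\varepsilon/L$. Otherwise Lemma 1(i) shows that it falls by at least $sa$, and $sa\ge c\tau^{3/2}$ because $a/\|h\|\ge\sqrt{a/2}$. There are at most $C\tau^{-3/2}$ such iterations.

Suppose that $z\notin F$. By Lemma 1(ii), $a_{\varepsilon'}(z)\ge c\min\{1,\psi(z)\}$ for all $\varepsilon'\le\sigma$. Hence $\varepsilon\ge c\max\{\tau,\min\{1,\psi(z)\}\}$. Since $\|h\|\le G$, we have $s\ge c\varepsilon$, and $\psi$ falls by at least $c\varepsilon^2$. The decrease is thus at least $c$ when $\psi>1$, at least $c\psi^2$ when $\tau<\psi\le1$, and at least $c\tau^2$ when $\psi\le\tau$. Each range accounts for at most $C/\tau$ iterations. □

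## Appendix B

We prove Theorem 3(ii) and (iii). Choose a small $\varepsilon$ from $\{\varepsilon_0,\varepsilon_0/2,\dots\}$, and put $\kappa=\delta\varepsilon$ and $\eta=2\sqrt\kappa$. Let $\bar s$ be the least integer power of $\beta$ for which $b=\bar s\eta/4$ is at least $\varepsilon$. Then $\varepsilon\le b<\varepsilon/\beta$, and $\bar s$ is of order $\sqrt\varepsilon$. All statements below are for sufficiently small $\varepsilon$.

In the variables $z=(x,w,y)$, minimize $f^0=y-\eta w$ subject to
$$\begin{aligned}f^1&=x-y\le0,&f^2&=-x-y\le0,\\f^3&=\eta x-y+b-\varepsilon\le0,\qquad&f^4&=-\eta x-y+b-\varepsilon\le0,\\f^5&=\eta w-y-1\le0.\end{aligned} \tag{B1}$$
Put $\alpha'=(1+2\alpha)/3$ and $\alpha''=(2+\alpha)/3$, so that $\alpha<\alpha'<\alpha''<1$. Start at $z_0=(-b,0,b-\bar\psi)$, where $\bar\psi=0$ for the feasible start and $\bar\psi=2\alpha''\kappa/\gamma$ for the infeasible start. Every constraint has $y$-derivative $-1$, and $f^0\ge-1$ on $F$. The assumptions therefore hold with the stated constants.

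Write $\xi=|x|-b$. We show by induction that $|\xi|\le2b\kappa$ and $\psi=|x|-y\in[0,\bar\psi]$ at each iterate, and that the algorithm chooses the tolerance $\varepsilon$ and the step $\bar s$. The induction continues as long as $f^0\ge-\frac12$ and, for the infeasible start, $\psi\ge2\alpha'\kappa/\gamma$. By symmetry it suffices to treat an iterate with $x<0$.

*The direction.* The slacks are
$$r^1=2|x|,\quad r^2=0,\quad r^3=\varepsilon+\xi+\eta|x|,\quad r^4=\varepsilon+\xi-\eta|x|,\quad r^5\ge\tfrac12.$$
Since $|\xi|\le b\eta^2/2<\eta|x|$, we have $J_\varepsilon=\{2,4\}$. Put $u=\gamma\psi/(2+\eta^2)$, so that $0\le u<\kappa$. The weights $\mu^0=(1-u)/2$ and $\mu^4=(1+u)/2$ give
$$h=\big(\eta(1+u)/2,\ \eta(1-u)/2,\ u\big).$$
They are optimal in (3), because
$$\langle\nabla f^0,h\rangle-\gamma\psi=\langle\nabla f^4,h\rangle\ge\langle\nabla f^2,h\rangle.$$
The optimal value is $a_\varepsilon=\kappa+\frac12\gamma\psi(1-u/2)\in[\kappa,2\kappa)$. Increasing the tolerance cannot increase this value. Hence all larger trial tolerances are rejected, and $\varepsilon$ is accepted.

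*The step.* The step $\bar s$ adds $2b(1+u)$ to $x$. It reverses the sign of $x$ and gives $\xi_{i+1}=2bu_i-\xi_i$. We have $\xi_0=0$, and $u_0\ge\dots\ge u_i\ge0$ because $\psi$ has not increased. The resulting alternating sum satisfies $|\xi_{i+1}|\le2bu_0\le2b\kappa$. The largest constraint at the new point is again $|x|-y$, and
$$\psi(z_i)-\psi(z_i+\bar sh)=\bar su_i+\xi_i-\xi_{i+1},\qquad|\xi_i-\xi_{i+1}|\le\bar s\eta\kappa. \tag{B2}$$

For the feasible start, $u=\xi=\psi=0$ throughout, and the cost falls by $2\bar s\kappa$. For the infeasible start, $u_i\ge\alpha'\kappa/(1+\eta^2/2)$, so the decrease (B2) lies between $\alpha\bar s\kappa$ and $2\bar s\kappa$. In particular, $\psi$ remains positive. In both cases $\bar s$ passes (11), and the cost falls by at most $2\bar s\kappa$.

The slope of $f^1$ along $h$ is at least $\eta/4$. For any $s\ge\bar s/\beta$, it follows that
$$f^1(z_i+sh)\ge\psi(z_i)-2\bar s\kappa+(\beta^{-1}-1)\bar s\eta/4>\psi(z_i).$$
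All larger steps therefore fail (11). This completes the induction.

*The feasible start.* Since $\bar s\kappa$ is of order $\varepsilon^{3/2}$, the induction continues for at least $c\varepsilon^{-3/2}$ iterations. At each of these iterates, insert $h=(0,\eta/2,\eta^2/4)$ in (5). Every term of the inner maximum is at most $-\eta^2/4$, so
$$e(z_i)\ge\eta^2/8-\eta^4/32>\kappa/4.$$
Choosing $\varepsilon$ so that $4\tau\le\kappa<8\tau$ proves (ii).

*The infeasible start.* Each iteration lowers $\psi$ by at most $2\bar s\kappa$. Hence
$$\psi(z_i)\ge2\alpha'\kappa/\gamma\qquad\text{for all }i\le\frac{1-\alpha}{3\gamma\bar s}.$$
During these iterations the cost falls by only $O(\varepsilon)$, so it stays above $-\frac12$. The upper limit on $i$ is of order $\varepsilon^{-1/2}$. Given a large $i$, choose the largest trial value $\varepsilon$ for which this limit is at least $i$. Then $\varepsilon$ is of order $i^{-2}$, which proves (iii). □
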